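\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{tikz}
\usepackage{hyperref}

\newcommand{\A}{\mathcal A}
\newcommand{\B}{\mathcal B}
\newcommand{\Y}{\mathcal Y}
\newcommand{\T}{\mathcal T}
\newcommand{\E}{\mathbf E}
\newcommand{\Dum}{\Delta_{\mathrm{UM}}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{Impact of a Discrimination Penalty on Policies and Qualifications:\\
A Proof by Sorting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A regulator can promote demographic parity by fining an institution for the gap
between its selection rates in two groups. Montaseri and Gohari determined
exactly when a convex fine narrows this gap and when it closes it. We give a
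short proof of both criteria in their full generality. Once the two groups are
sorted into one list by a signed price, the institution minimizes a convex
function on an interval, and the criteria are the signs of its slopes at the two
ends. The same reduction leads to short proofs of their results on the long-run
equality of an evolving population, and to a sharper form of their contraction
bound.
\end{abstract}

\section{Introduction}

Loans, jobs and university places are increasingly allocated by algorithms, and
a rule that serves the allocating institution well may select different social
groups at very different rates. Demographic parity asks that these rates be
equal. A regulator who does not wish to impose parity outright can charge a
penalty that grows with the disparity. It then needs to know how large a penalty
will change the institution's behavior.

\citet{MG} answer this question with two exact criteria, their Theorems 1 and 2.
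The first says when the penalty reduces the disparity, and the second says when
it makes complete parity optimal. We regard this pair as the main result of
their paper. Its proof rests on three lemmas: a four-part description of optimal
policies, a reformulation whose parity version uses Sion's minimax theorem
twice, and a comparison of the different optimal parity policies. Each of the
four implications then has its own argument.

First, we prove both criteria from a single exchange argument. We describe
policies in coordinates in which the disparity depends only on their sum and the
utility is linear. The best policy with a given sum is found by sorting. What
remains is a convex function of one variable, and each criterion, in both
directions, follows by computing one derivative. No multipliers, duality or case
analysis of optimal policies are needed.

Next, we turn to a population whose qualifications respond to selection. We
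recover the three theorems of \citet{MG} on long-run equality, their Theorems 3,
4 and 6. The largest saving here is in the contraction bound, where one triangle
inequality replaces two long computations around the selection thresholds. Their
remaining result, Theorem 5 on the growth of profit, already has a short
independent proof, and we do not revisit it.

All proofs are in Appendix~\ref{app}. They use no result of \citet{MG} or of the
other works cited.

\section{Formulation of the Static Problem}

An individual has a group $C\in\{\A,\B\}$ and a qualification $Y$ in a finite
set $\Y\subset\mathbb R\setminus\{0\}$. The joint law $p(c,y)$ is known, and
$p(\A),p(\B)>0$. A policy $p(d|c,y)$ produces a decision $D\in\{0,1\}$, where
$D=1$ means selection. Its disparity is
\[
\Delta=\bigl|\Pr(D=1|\A)-\Pr(D=1|\B)\bigr|.
\]
Throughout, a penalty consists of a scalar $\lambda\ge0$ and a convex
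non-decreasing function $g:[0,1]\to[0,\infty)$ with $g(0)=0$. A policy is
\emph{optimal} if it solves
\begin{equation}\label{eq:prob}
\max_{p(d|c,y)}\ \E[DY]-\lambda g(\Delta).
\end{equation}
We write $g'_-$ and $g'_+$ for the one-sided derivatives. The value
$g'_-(1)=+\infty$ is allowed, with $0\cdot\infty=0$.

For $\lambda=0$ the optimal policy is the \emph{utility-maximizing} rule
$D=\mathbf 1\{Y>0\}$. We name the groups so that its disparity is
\begin{equation}\label{eq:name}
\Dum=\Pr(Y>0|\A)-\Pr(Y>0|\B)\ge0.
\end{equation}
Decisions on pairs $(y,c)$ of probability zero affect nothing, and we let every
policy follow the utility-maximizing rule there.

\subsection{A change of variables}\label{sec:change}

Call a pair $(y,c)$ with $p(y|c)>0$ a \emph{cell}. We record the rejections in
group $\A$ and the selections in group $\B$, and give each cell a signed
\emph{price} $w_{yc}$:
\begin{align*}
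z_{y\A}&=\Pr(Y=y,D=0\,|\,\A), & w_{y\A}&=p(\A)\,y,\\
z_{y\B}&=\Pr(Y=y,D=1\,|\,\B), & w_{y\B}&=-p(\B)\,y.
\end{align*}
Policies correspond one-to-one to vectors with $0\le z_{yc}\le p(y|c)$. A policy
\emph{uses} a cell if $z_{yc}>0$ and \emph{fills} it if $z_{yc}=p(y|c)$. Its
\emph{mass} is $s=\sum z_{yc}\in[0,2]$, and its \emph{cost} is
$\sum w_{yc}z_{yc}$. Directly from the definitions, every policy satisfies
\begin{equation}\label{eq:id}
\Pr(D=1|\A)-\Pr(D=1|\B)=1-s,
\qquad
\E[DY]=p(\A)\,\E[Y|\A]-\text{cost}.
\end{equation}
Thus \eqref{eq:prob} asks to minimize $\text{cost}+\lambda g(|1-s|)$.

The variables $z_{yc}$ come from Lemma 3 of \citet{MG}. There they are kept only
on the cells of positive price, which requires proving beforehand how optimal
policies treat the other cells. Keeping every cell, and letting the price carry
a sign, removes that step.

\subsection{Related Work}

Apart from \citet{MG}, the closest work is that of
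\citet[Appendix B.2]{Liu}, who also maximize utility minus a convex function of
the disparity. They reduce to a threshold policy in each group, characterize the
optimal pair of selection rates by first-order conditions, and work out the
absolute-value penalty. Our sorted list plays the role of their two group-wise
quantile functions. Merging the groups leaves one variable and makes the
preliminary reduction to thresholds unnecessary.

For a hard constraint on the disparity, the optimality of group-wise thresholds
is well known \citep{CD,MW}. \citet{Zeng} derive it from the generalized
Neyman--Pearson lemma and prove that the trade-off between error and disparity
is convex. They treat scores with atoms, the only case arising here, by a
separate and more involved argument. Ranking the decisions to be changed by a
single score appears in \citet{Chen}, and knapsack formulations of disparity
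reduction appear in \citet{Dai}. The sorting rule itself is the greedy solution
of the fractional knapsack problem \citep{Dantzig}. We claim none of these
ideas. Our contribution is a short self-contained derivation of the theorems of
\citet{MG}, in which atoms and ties need no special care.

The dynamic model is also that of \citet{MG}, who build on \citet{Mozannar} and
\citet{Zhang}, among others. From their proofs we keep the example of persistent
disparity and two classical tools: Doeblin's argument and the balance equations
of a birth--death chain.

\section{Thresholds for the Penalty in the Static Case}

In this section $\Dum>0$. The first question is whether the penalty achieves
anything.

\begin{definition}
A penalty is \emph{effective} if $\Delta<\Dum$ for every optimal policy.
\end{definition}

\begin{theorem}[{\citealp[Theorem 1]{MG}}]\label{th:eff}
Let
\[
\T_e=\{(y,\A):y>0,\ p(y|\A)>0\}\cup\{(y,\B):y<0,\ p(y|\B)>0\},
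\qquad
\beta_e=\min_{(y,c)\in\T_e}p(c)\,|y|.
\]
A penalty is effective if and only if $\beta_e<\lambda g'_-(\Dum)$.
\end{theorem}

The proof is in Appendix~\ref{app:eff}. The second question is whether the
penalty can remove the disparity entirely.

\begin{definition}
A penalty is \emph{fully satisfactory} if $\Delta=0$ for some optimal policy.
\end{definition}

\begin{theorem}[{\citealp[Theorem 2]{MG}}]\label{th:full}
Let $p^*$ be any policy that maximizes $\E[DY]$ subject to $\Delta=0$, and let
\begin{gather*}
\T_s=\{(y,\A)\in\T_e:p^*(D=1|y,\A)<1\}\cup\{(y,\B)\in\T_e:p^*(D=1|y,\B)>0\},\\
\beta_s=\max_{(y,c)\in\T_s}p(c)\,|y|.
\end{gather*}
Then $\beta_s$ does not depend on the choice of $p^*$, and a penalty is fully
satisfactory if and only if $\beta_s\le\lambda g'_+(0)$.
\end{theorem}

The proof is in Appendix~\ref{app:full}.

\begin{remark}
The proof shows that $\beta_e$ is the smallest positive price and that $\beta_s$
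is the lower median of the prices, when cell $(y,c)$ has weight $p(y|c)/2$. In
particular, $\beta_s$ can be read from the distribution without finding $p^*$.
\end{remark}

\section{Evolution of the Population}

Now let qualifications change over time while group membership stays fixed. At
each time $t$ the institution applies an arbitrary optimal policy for the
current law of $(C,Y_t)$, with decision $D_t$ and disparity $\Delta_t$. An
individual with $(Y_t,D_t)=(y',d)$ then moves to qualification $y$ with
probability $q(y|y',d)$, whatever the group, time or history. With $\|\cdot\|_1$
denoting the sum of absolute values, put
\[
\delta_t=\|p_{Y_t|\A}-p_{Y_t|\B}\|_1,
\qquad
\alpha=\min_{y,y',d}q(y|y',d),
\qquad
\rho=1-\alpha|\Y|.
\]
When all transitions are possible, an unregulated population becomes equal, but
a penalty can prevent this.

\begin{theorem}[{\citealp[Theorem 3]{MG}}]\label{th:um}
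If $\alpha>0$ and $\lambda=0$, then $\Delta_t\to0$ and
$\|p_{C,Y_t}-p_Cp_{Y_t}\|_1\to0$. There are instances with $\alpha>0$ and
$\lambda>0$ in which $\lim_t\Delta_t>\Delta_0>0$.
\end{theorem}

The proof is in Appendix~\ref{app:um}. It uses the following family, whose
member $\alpha=1/10$ is Example 1 of \citet{MG}.

\begin{example}\label{ex}
Take groups of equal size, $\Y=\{-2,-1,2\}$, $g(x)=x$, $1/2<\lambda<1$ and
$0<\alpha\le1/6$. With probability $3\alpha$, the next qualification is uniform
on $\Y$. Otherwise an individual at $\pm2$ stays there, and an individual at
$-1$ moves to $-2$ if selected and to $2$ if rejected. Listing $\Y$ in
increasing order, start from
\[
p_{Y_0|\A}=(0.4-\alpha,\ \alpha,\ 0.6),
\qquad
p_{Y_0|\B}=(0.6-\alpha,\ \alpha,\ 0.4).
\]
Then $\Delta_0=1/5-\alpha$ and $\Delta_t\to1/3-2\alpha$.
\end{example}

Enough mobility rules out this behavior for every penalty.

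\begin{theorem}\label{th:contract}
For every penalty and every $t$, we have $\Delta_t\le\delta_t/2$ and
\begin{equation}\label{eq:contract}
\delta_{t+1}\le2\,(1-\alpha|\Y|)\,(\delta_t-\Delta_t).
\end{equation}
In particular, if $\alpha>\frac1{2|\Y|}$, then $\delta_t\to0$ and
$\Delta_t\to0$.
\end{theorem}

Dropping the term $-\Delta_t$ gives Theorem 4 of \citet{MG}. The proof is in
Appendix~\ref{app:contract}.

\begin{remark}
In Example~\ref{ex}, \eqref{eq:contract} is an equality at every step, and
$\delta_t\to1/3$ when $\alpha=1/6$. Both facts follow from \eqref{eq:gap} below.
So for $|\Y|=3$, the condition $\alpha>\frac1{2|\Y|}$ for $\delta_t\to0$ is
sharp.
\end{remark}

\subsection{Stationary states}

\begin{definition}
A \emph{stationary state} is a pair of distributions $p_{Y|\A},p_{Y|\B}$
together with a policy that is optimal for them and leaves both unchanged after
one step.
\end{definition}

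If qualifications move one level at a time and selection never hurts, then no
stationary state is unequal.

\begin{theorem}[{\citealp[Theorem 6]{MG}}]\label{th:stat}
Let $\Y=\{y_1<\dots<y_n\}$, and suppose that $q(y_i|y_j,d)>0$ exactly when
$|i-j|\le1$. Suppose also that, for $1\le k<n$,
\begin{equation}\label{eq:mono}
q(y_{k+1}|y_k,1)\ge q(y_{k+1}|y_k,0),
\qquad
q(y_k|y_{k+1},1)\le q(y_k|y_{k+1},0).
\end{equation}
Then for every penalty there is exactly one stationary state. Its policy is the
utility-maximizing rule, and both groups have the stationary distribution of the
chain with transition probabilities $q(y|y',\mathbf 1\{y'>0\})$.
\end{theorem}

The proof is in Appendix~\ref{app:stat}.

\section{Conclusion}

An institution facing a discrimination penalty buys reductions in disparity in
increasing order of price. The penalty is effective when the first reduction
saves more than it costs, and fully satisfactory when the last one saves at
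least what it costs. The same ordering shows that, at each qualification, the
disadvantaged group is selected at least as readily as the other group, while
its overall selection rate is never higher. These two inequalities drive the
proofs of contraction and of uniqueness of the stationary state.

\begin{thebibliography}{10}

\bibitem[Montaseri and Gohari(2024)]{MG}
H.~Montaseri and A.~Gohari.
Impact of fairness regulations on institutions' policies and population
qualifications. arXiv:2404.04534, 2024.

\bibitem[Liu et~al.(2018)]{Liu}
L.~T. Liu, S.~Dean, E.~Rolf, M.~Simchowitz, and M.~Hardt.
Delayed impact of fair machine learning.
In \emph{ICML}, 2018. arXiv:1803.04383.

\bibitem[Corbett-Davies et~al.(2017)]{CD}
S.~Corbett-Davies, E.~Pierson, A.~Feller, S.~Goel, and A.~Huq.
Algorithmic decision making and the cost of fairness. In \emph{KDD}, 2017.

\bibitem[Menon and Williamson(2017)]{MW}
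A.~K. Menon and R.~C. Williamson.
The cost of fairness in classification. arXiv:1705.09055, 2017.

\bibitem[Zeng et~al.(2024)]{Zeng}
X.~Zeng, K.~Jiang, G.~Cheng, and E.~Dobriban.
Bayes-optimal fair classification with linear disparity constraints via pre-,
in-, and post-processing. arXiv:2402.02817, 2024.

\bibitem[Chen et~al.(2024)]{Chen}
W.~Chen, Y.~Klochkov, and Y.~Liu.
Post-hoc bias scoring is optimal for fair classification. In \emph{ICLR}, 2024.

\bibitem[Dai et~al.(2025)]{Dai}
G.~Dai et~al.
Be intentional about fairness!: Fairness, size, and multiplicity in the Rashomon
set. arXiv:2501.15634, 2025.

\bibitem[Dantzig(1957)]{Dantzig}
G.~B. Dantzig.
Discrete-variable extremum problems. \emph{Operations Research}, 5(2), 1957.

\bibitem[Mozannar et~al.(2019)]{Mozannar}
H.~Mozannar, M.~I. Ohannessian, and N.~Srebro.
From fair decision making to social equality.
In \emph{FAT*}, 2019. arXiv:1812.02952.

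\bibitem[Zhang et~al.(2020)]{Zhang}
X.~Zhang, R.~Tu, Y.~Liu, M.~Liu, H.~Kjellstr\"om, K.~Zhang, and C.~Zhang.
How do fair decisions fare in long-term qualification?
In \emph{NeurIPS}, 2020. arXiv:2010.11300.

\end{thebibliography}

\appendix

\section{Proofs}\label{app}

\subsection{A sorting lemma}

Lay the cells end to end on $[0,2]$ in non-decreasing order of price, giving
$(y,c)$ an interval of length $p(y|c)$. Let $W(r)$ be the price at the point
$r$. This is a non-decreasing step function, with one-sided limits $W(r-)$ and
$W(r+)$; see Figure~\ref{fig}.

The cells of positive price form $\T_e$, and their prices are $p(c)|y|$. All
other cells have negative price, and their total length is
\[
s_0=\Pr(Y<0|\A)+\Pr(Y>0|\B)=1-\Dum\le1.
\]
So $W<0$ on $(0,s_0)$ and $W>0$ on $(s_0,2)$. The utility-maximizing rule fills
the cells of negative price and uses no others.

\begin{figure}[ht]
\centering
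\begin{tikzpicture}[x=4cm,y=1cm]
\draw[->] (0,0)--(2.1,0) node[right]{$r$};
\draw[->] (0,-1.2)--(0,2) node[above]{$W(r)$};
\draw[very thick] (0,-1)--(0.25,-1) (0.25,-0.6)--(0.5,-0.6)
  (0.5,0.4)--(0.75,0.4) (0.75,0.9)--(1.2,0.9)
  (1.2,1.3)--(1.6,1.3) (1.6,1.7)--(2,1.7);
\draw[dotted] (0,0.4) node[left]{$\beta_e$}--(0.5,0.4)--(0.5,0)
  node[below]{$s_0$};
\draw[dotted] (0,0.9) node[left]{$\beta_s$}--(1,0.9)--(1,0) node[below]{$1$};
\node[below] at (2,0) {$2$};
\end{tikzpicture}
\caption{The sorted prices. Utility maximization stops at mass $s_0$, and parity
is reached at mass $1$.}
\label{fig}
\end{figure}

Call a policy \emph{cheapest} if no policy of the same mass has smaller cost. By
compactness, there is a cheapest policy of each mass $s\in[0,2]$. Write $u(y)$
and $v(y)$ for the probabilities of selection at qualification $y$ in groups
$\A$ and $\B$.

\begin{lemma}\label{lem}
With the groups named as in \eqref{eq:name}, the following hold.
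\begin{enumerate}
\item A cheapest policy of mass $s$ has the same mass at each price as the
interval $(0,s)$. In particular, its cost is $\int_0^sW$, and if $s>0$ the
highest price it uses is $W(s-)$.
\item The optimal policies are exactly the cheapest policies whose mass
minimizes the convex function
\[
F(s)=\int_0^sW(r)\,dr+\lambda g(1-s),\qquad s\in[s_0,1].
\]
\item Every optimal policy satisfies $u\le v$ and
$\Delta=1-s=\Pr(D=1|\A)-\Pr(D=1|\B)$. If $\Dum=0$, the utility-maximizing rule
is the unique optimal policy.
\end{enumerate}
\end{lemma}

\begin{proof}
1. If a policy uses a cell while a cell of lower price is not full, moving a
little mass from the first to the second lowers the cost. So a cheapest policy
fills the price levels from the bottom up until its mass is $s$, as the interval
$(0,s)$ does.

2. By \eqref{eq:id} and part 1, a policy is optimal exactly when it is cheapest
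and its mass minimizes $\int_0^sW+\lambda g(|1-s|)$ over $[0,2]$. On $[0,s_0]$
the integral strictly decreases and the penalty does not increase. On $[1,2]$
the integral strictly increases and the penalty does not decrease. Hence every
point outside $[s_0,1]$ is strictly worse than the nearer endpoint. On $[s_0,1]$
the function equals $F$, which is convex because $W$ is non-decreasing and $g$
is convex.

3. Since $s\le1$, the formula for $\Delta$ is \eqref{eq:id}. Since $s\ge s_0$,
part 1 shows that all cells of negative price are full. That is, $u(y)=0$ for
$y<0$ and $v(y)=1$ for $y>0$, so $u\le v$. If $\Dum=0$, then $[s_0,1]$ is a
single point, and the only cheapest policy of mass $s_0$ is the
utility-maximizing rule.
\end{proof}

\subsection{Proof of Theorem \ref{th:eff}}\label{app:eff}

\begin{proof}
By Lemma~\ref{lem}, the disparities of the optimal policies are the numbers
$1-s$ with $s$ a minimizer of $F$. So the penalty is effective if and only if
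the left endpoint $s_0=1-\Dum$ is not a minimizer. By convexity, this holds if
and only if $F'_+(s_0)<0$. Since $W(s_0+)$ is the smallest positive price,
\[
F'_+(s_0)=\beta_e-\lambda g'_-(\Dum).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{th:full}}\label{app:full}

\begin{proof}
By \eqref{eq:id}, $p^*$ is a cheapest policy of mass $1$. The highest price it
uses is therefore $W(1-)$, which is positive because $s_0<1$. The set $\T_s$
consists of the cells of positive price that $p^*$ uses. So $\T_s$ is non-empty
and $\beta_s=W(1-)$, whichever $p^*$ was chosen.

By Lemma~\ref{lem}, the penalty is fully satisfactory if and only if the right
endpoint $1$ minimizes $F$. By convexity, this holds if and only if
$F'_-(1)\le0$, and
\[
F'_-(1)=\beta_s-\lambda g'_+(0).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{th:um}}\label{app:um}

\begin{proof}
Let $P_c$ be the law of $(Y_t,D_t)$ given $C=c$. The entries of $P_\A-P_\B$ sum
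to zero, and the numbers $q(y|y',d)-\alpha$ are non-negative with sum $\rho$
over $y$. Hence, for any penalty,
\begin{equation}\label{eq:doeblin}
\delta_{t+1}
=\sum_y\Bigl|\sum_{y',d}\bigl(q(y|y',d)-\alpha\bigr)(P_\A-P_\B)(y',d)\Bigr|
\le\rho\,\|P_\A-P_\B\|_1.
\end{equation}
If $\lambda=0$, then $D_t=\mathbf 1\{Y_t>0\}$ in both groups, so
$\|P_\A-P_\B\|_1=\delta_t$ and $\delta_t\le\rho^t\delta_0\to0$. The first claim
follows, because $\Delta_t\le\delta_t$ and
$\|p_{C,Y_t}-p_Cp_{Y_t}\|_1=2p(\A)p(\B)\delta_t$.

In Example~\ref{ex}, put $G_t=\Pr(Y_t=2|\A)-\Pr(Y_t=2|\B)$. Both groups have
mass $\alpha$ at $-1$ at all times. Suppose that $G_t\ge\alpha$, as is true for
$t=0$. The cell $(-1,\B)$ has price $1/2$ and length $\alpha$, and every other
positive price is $1$. So $F$ has slope $1/2-\lambda<0$ on $(s_0,s_0+\alpha)$
and slope $1-\lambda>0$ on $(s_0+\alpha,1)$, where $s_0=1-G_t$. By
Lemma~\ref{lem}, the unique optimal policy selects exactly the individuals at
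$2$ and the members of $\B$ at $-1$. Therefore
\begin{equation}\label{eq:gap}
\Delta_t=G_t-\alpha,\qquad\delta_t=2G_t,\qquad G_{t+1}=\rho\,(G_t+\alpha).
\end{equation}
As $\rho=1-3\alpha\ge1/2$, we again have $G_{t+1}\ge\alpha$, so \eqref{eq:gap}
holds for all $t$. It follows that $G_t\to\rho\alpha/(1-\rho)=1/3-\alpha$. For
$\alpha=1/10$ this gives $\lim_t\Delta_t=2/15>1/10=\Delta_0$.
\end{proof}

\subsection{Proof of Theorem \ref{th:contract}}\label{app:contract}

\begin{proof}
Fix $t$. The claimed inequalities are symmetric in the groups, so we may assume
\eqref{eq:name} at time $t$. Write $a=p_{Y_t|\A}$ and $b=p_{Y_t|\B}$. By
Lemma~\ref{lem}, $u\le v$ and $\Delta_t=\sum_y(au-bv)$.

Let $H$ be the law of $(Y_t,D_t)$ that group $\B$ would have under the rule of
group $\A$, namely $H(y,1)=b(y)u(y)$ and $H(y,0)=b(y)(1-u(y))$. Then
$\|P_\A-H\|_1=\delta_t$, and
\[
\|H-P_\B\|_1=2\sum_yb\,(v-u)=2\sum_y(a-b)\,u-2\Delta_t\le\delta_t-2\Delta_t,
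\]
because $\sum_y(a-b)u\le\sum_y\max(a-b,0)=\delta_t/2$. The left side is
non-negative, so $\Delta_t\le\delta_t/2$. The triangle inequality gives
$\|P_\A-P_\B\|_1\le2(\delta_t-\Delta_t)$, and \eqref{eq:doeblin} yields
\eqref{eq:contract}. Finally, $\alpha>\frac1{2|\Y|}$ means $2\rho<1$, and then
$2\Delta_t\le\delta_t\le(2\rho)^t\delta_0\to0$.
\end{proof}

\subsection{Proof of Theorem \ref{th:stat}}\label{app:stat}

\begin{proof}
For an individual selected with probability $\theta$, let $U_k(\theta)$ be the
probability of moving from $y_k$ to $y_{k+1}$, and $L_k(\theta)$ that of moving
from $y_{k+1}$ to $y_k$. Both are positive and affine in $\theta$. By
\eqref{eq:mono}, $U_k$ is non-decreasing and $L_k$ is non-increasing. A
distribution is unchanged by a step exactly when, for each $k$, the flows into
and out of $\{y_1,\dots,y_k\}$ are equal. These balance equations force all its
entries to be positive and determine their ratios.

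Take a stationary state with $a=p_{Y|\A}$ and $b=p_{Y|\B}$, the groups being
named as in \eqref{eq:name}. The balance equations and $u\le v$ give
\[
\frac{a(y_{k+1})}{a(y_k)}
=\frac{U_k(u(y_k))}{L_k(u(y_{k+1}))}
\le\frac{U_k(v(y_k))}{L_k(v(y_{k+1}))}
=\frac{b(y_{k+1})}{b(y_k)}.
\]
So $b/a$ is non-decreasing. Since $a$ and $b$ each sum to one,
\[
0\le\Dum=\sum_{y'<0<y}\bigl(a(y)b(y')-a(y')b(y)\bigr)\le0.
\]
By part 3 of Lemma~\ref{lem}, the policy is the utility-maximizing rule. Hence
$a$ and $b$ both equal the unique distribution that solves the balance equations
for this rule. Conversely, if both groups have that distribution, then $\Dum=0$,
the utility-maximizing rule is optimal, and the state is stationary.
\end{proof}

\end{document}
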